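\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{A\arabic{condition}}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\MM}{\mathcal M_+}
\newcommand{\ee}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[Large deviations for the spectral radius]
{Large deviations for the spectral radius of products of non-negative random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

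\begin{abstract}
Let $G_n=g_n\cdots g_1$ be a product of independent and identically distributed
non-negative $d\times d$ matrices, which may have zero entries.
Assuming an exponential moment, and that some product is strictly positive with positive
probability, we prove that the spectral radius of $G_n$ obeys the same large deviation
principle as its norm. For Zariski dense laws on totally non-negative matrices with an
exponential moment, we prove this for the full vectors of eigenvalues and singular values.
This confirms a conjecture of Sert for that class, in every dimension.
For lower deviations no positivity or irreducibility is needed: the two rates agree, except
possibly at one level, if $\log^+\|g_1\|$ has moments of all orders, and no single moment
suffices. When the non-zero entries are bounded away from $0$ and $\infty$, we determine the
logarithms of both lower deviation probabilities, at levels interior to the domain of the rate
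function, up to $O(n^{1-c})$ with $c=c(d)>0$. Finitely supported examples show that stretched
exponential corrections do occur, that their exponents can approach $1$ as $d$ grows, and
that they can differ for the norm and the spectral radius.
\end{abstract}

\subjclass[2020]{Primary 60F10, 60B20; Secondary 15B48, 15A80}
\keywords{Products of random matrices; spectral radius; large deviations;
Collatz--Wielandt formula; total positivity; factorization forests}

\maketitle

\section{Introduction}

Let $d\geq2$, and let $(g_n)_{n\geq1}$ be independent random $d\times d$ matrices with
non-negative entries and common law $\mu$. Write $\|G_n\|$ for the operator norm of
$G_n=g_n\cdots g_1$ and $\rho(G_n)$ for its spectral radius.
The limit theory of $\|G_n\|$ goes back to Furstenberg and Kesten \cite{FK60}, and a recurring
question since then is whether $\rho(G_n)$ behaves in the same way.
Hennion \cite{Hen97} showed that it does in the law of large numbers and the central limit
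theorem, under allowability, positivity and moment conditions.
Xiao, Grama and Liu \cite{XGL20} obtained Berry--Esseen bounds and Cram\'er type moderate
deviation expansions for $\rho(G_n)$ when the entries within each column of $g_1$ are
comparable. See \cite{XGL22,CDM23} for limit theorems under weaker moment assumptions.

This paper concerns the next scale, that of deviations of order $n$.
For norms it has been studied in \cite{Too02,FL02,BM16,XGL19}, among other works.
For a Zariski dense law on a reductive group, Sert \cite{Ser19} proved a large deviation
principle for the singular values of $G_n$. He conjectured that the moduli of the eigenvalues
satisfy it too, with the same rate function \cite[Conjecture 6.2]{Ser19}.
Boulanger, Mathieu, Sert and Sisto \cite{BMSS23} confirmed this for finitely supported laws on
simple groups of rank one, such as $\mathrm{SL}_2(\RR)$.
In arbitrary dimension, the closest result that we know is \cite[Theorem 1.6]{XGL22}. It gives
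sharp bounds for both tails of $\rho(G_n)$ under the Furstenberg--Kesten condition
\begin{equation}\label{FK}
0<\max_{i,j}g^{i,j}\leq C\min_{i,j}g^{i,j}\qquad\text{for all }g\in\supp\mu .
\end{equation}
Under \eqref{FK} the ratio $\|G_n\|/\rho(G_n)$ is bounded. When zero entries are allowed, this
ratio can be exponentially large with a probability that is only exponentially small, so it
cannot be neglected. The difficulty lies in the lower tail: a product of matrices of small
norm has small norm, and nothing similar is true for the spectral radius.

Our purpose is to remove \eqref{FK} and to find out what then survives.
Under an exponential moment condition and the usual positivity condition, we prove that
$\frac1n\log\rho(G_n)$ and $\frac1n\log\|G_n\|$ satisfy the large deviation principle with the
same rate function (Theorem \ref{T-LDP}). A joint version of this result proves Sert's
conjecture, for all the eigenvalues at once, for laws on totally non-negative matrices with an
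exponential moment (Theorem \ref{T-TN}).

For the lower tail we need no assumption on the position of the zero entries.
Let $J(a)$ be the exponential rate of $\PP(\|G_n\|\leq e^{na})$, and let $a$ be interior to
$\{J<\infty\}$. If $\log^+\|g_1\|$ has moments of all orders, then
\begin{equation}\label{I-lower}
\lim_{n\to\infty}\frac1n\log\PP\big(\rho(G_n)\leq e^{na}\big)=-J(a).
\end{equation}
A moment of order $p$ guarantees only the fraction $p/(p+d-1)$ of this rate, and that fraction
is optimal (Theorem \ref{T-moment}).

We then go beyond the exponential order. Under \eqref{FK} and non-arithmeticity, both lower
deviation probabilities have the Bahadur--Rao order $n^{-1/2}e^{-nJ(a)}$ \cite{XGL22}.
We show that if the non-zero entries are bounded away from $0$ and $\infty$, then for large $n$
\begin{equation}\label{I-second}
e^{-nJ(a)-Cn^{1-c}}\leq\PP\big(\|G_n\|\leq e^{na}\big)
\leq\PP\big(\rho(G_n)\leq e^{na}\big)\leq Cn^{d-1}e^{-nJ(a)},
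\end{equation}
where $c>0$ depends only on $d$ (Theorem \ref{T-second}).
The stretched exponential factor cannot be removed. For each $h\geq2$ we construct a finitely
supported law, satisfying allowability and positivity, for which on an interval of levels $a$
the correction is $\exp(-n^{1-1/(h+1)+o(1)})$ for the norm and $\exp(-n^{1-1/h+o(1)})$ for the
spectral radius (Theorem \ref{T-example}).

The starting point of the proofs is the Collatz--Wielandt formula. It was used in \cite{XGL20}
to compare $\rho(G_n)$ with $\|G_n\|$ for each realization. Such a comparison is impossible
here, even after a cyclic permutation of the factors as in \cite{BMSS23}. We use the formula
in another way. A small spectral radius is certified by a positive vector $v$ with
$G_nv\leq tv$, and we show that polynomially many vectors $v$ are enough to certify all
realizations of at most exponential size. Matrices with the same certificate can be
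multiplied, and their products have small norm. In this way $\rho(G_n)$ is compared with the
norm of a much longer product. The matching lower bounds in Theorems \ref{T-LDP} and
\ref{T-TN} use the known device of inserting connecting blocks, as in \cite{FL02,Ser19}.

The first inequality in \eqref{I-second} requires the opposite operation, that of shortening a
very long product. We reduce it to a question about max-plus matrices, which we solve with
Simon's factorization forest theorem \cite{Sim90}. The idea of using that theorem to
approximate normalized max-plus products is due to Colcombet and Daviaud \cite{CD16}; see also
\cite{DGM17}. Our examples adapt the counting automata with fractional growth exponents
studied in \cite{CDZ14}. Finally, we mention that the growth rate of negative moments of the
norm is already known to have phase transitions \cite{Fen09,MQ25}. In our examples the
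corrections appear on an interval where the rate function is analytic and strictly convex.

\section{Main results}

\subsection{Notation and conditions}

Let $\MM$ be the set of $d\times d$ matrices $g=(g^{i,j})$ with non-negative entries, and
$\MM^\circ$ the set of those with strictly positive entries. A matrix is \emph{allowable} if
it has no zero row and no zero column. Inequalities between vectors are understood
coordinatewise. We write $|x|$ for the Euclidean norm, $|x|_\infty$ for the maximum norm, and
$\|g\|$ for the Euclidean operator norm. Put
\[
\iota(g)=\inf\{|gx|:x\geq0,\ |x|=1\},\qquad N(g)=\max\{\|g\|,\iota(g)^{-1}\}.
\]
The sum $\Sigma(g)$ of the entries of $g\in\MM$ satisfies $\|g\|\leq\Sigma(g)\leq d\|g\|$.
We set $\log0=-\infty$. The letters $c,C$ denote positive constants which may change from line
to line.

Random vectors $Z_n$ satisfy the \emph{large deviation principle} (LDP) in $\RR^r$, with a
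lower semicontinuous rate function $I:\RR^r\to[0,\infty]$, if
\[
\liminf_{n\to\infty}\frac1n\log\PP(Z_n\in O)\geq-\inf_OI,\qquad
\limsup_{n\to\infty}\frac1n\log\PP(Z_n\in F)\leq-\inf_FI
\]
for all open sets $O$ and closed sets $F$. In the \emph{weak} LDP the upper bound is required
only for compact $F$, and we allow $Z_n$ to have coordinates equal to $-\infty$.
A rate function is \emph{good} if its sublevel sets are compact.

The first two conditions are the moment and positivity conditions of \cite{XGL20}.

\begin{condition}\label{A-exp}
$\EE[N(g_1)^\eta]<\infty$ for some $\eta>0$.
\end{condition}

\begin{condition}\label{A-pos}
$\PP(G_m\in\MM^\circ)>0$ for some $m\geq1$.
\end{condition}

The next one is much weaker than \ref{A-exp}. It does not restrict small entries at all.

\begin{condition}\label{A-poly}
$\EE[(\log^+\|g_1\|)^p]<\infty$ for every $p>0$.
\end{condition}

The last one holds for every finitely supported law, and it allows any pattern of zeros.

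\begin{condition}\label{A-bdd}
There is $K\geq1$ such that almost surely every entry of $g_1$ lies in $\{0\}\cup[K^{-1},K]$.
\end{condition}

\subsection{Large deviation principles}

We begin with the spectral radius.

\begin{theorem}\label{T-LDP}
Assume \ref{A-exp} and \ref{A-pos}. Then $\frac1n\log\rho(G_n)$ and $\frac1n\log\|G_n\|$
satisfy the LDP in $\RR$ with the same good convex rate function.
If \ref{A-exp} is replaced by \ref{A-poly}, they satisfy the weak LDP with the same convex rate
function.
\end{theorem}

A matrix is \emph{totally non-negative} if all its minors are non-negative.
For $g\in\mathrm{GL}_d(\RR)$, the Cartan projection $\boldsymbol\kappa(g)\in\RR^d$ lists the
logarithms of the singular values in decreasing order. The Jordan projection
$\boldsymbol\lambda(g)$ does the same for the moduli of the eigenvalues.

\begin{theorem}\label{T-TN}
Let $\mu$ be a law on $\mathrm{GL}_d(\RR)$ carried by totally non-negative matrices. Assume that
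$\supp\mu$ generates a Zariski dense subsemigroup of $\mathrm{SL}_d(\RR)$ or of
$\mathrm{GL}_d(\RR)$.
\begin{enumerate}
\item Under \ref{A-poly}, $\frac1n\boldsymbol\lambda(G_n)$ and $\frac1n\boldsymbol\kappa(G_n)$
satisfy the weak LDP in $\RR^d$ with the same convex rate function.
\item If $\EE[\max\{\|g_1\|,\|g_1^{-1}\|\}^\eta]<\infty$ for some $\eta>0$, they satisfy the LDP,
and the rate function is good.
\end{enumerate}
\end{theorem}

The assertions about $\boldsymbol\kappa(G_n)$ are due to Sert \cite{Ser19}, and those about
$\boldsymbol\lambda(G_n)$ are his conjecture for this class of laws. The theorem applies, for
instance, to the uniform law on the $2(d-1)$ elementary matrices $\mathrm{Id}+E_{i,i\pm1}$ of
$\mathrm{SL}_d(\mathbb Z)$, all of which are unipotent.

\subsection{Lower deviations and the optimal moment condition}

For an arbitrary law $\mu$ on $\MM$, define
\begin{equation}\label{defJ}
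J(a)=\inf_{n\geq1}\Big\{-\frac1n\log\PP\big(\|G_n\|\leq e^{na}\big)\Big\},
\qquad a_-=\inf\{a\in\RR:J(a)<\infty\}.
\end{equation}
On $(a_-,\infty)$ the function $J$ is finite and convex, and the infimum over $n$ is a limit
(Lemma \ref{L-J}). For $a<a_-$, both $\PP(\|G_n\|\leq e^{na})$ and $\PP(\rho(G_n)\leq e^{na})$
vanish for large $n$ (see Proposition \ref{P-Chernoff}). We make no assertion at the single
level $a=a_-$.

\begin{theorem}\label{T-moment}
Let $p>0$.
\begin{enumerate}
\item Let $\mu$ be any law on $\MM$ with $\EE[(\log^+\|g_1\|)^p]<\infty$. For every $a>a_-$,
\begin{align*}
-J(a)&\leq\liminf_{n\to\infty}\frac1n\log\PP\big(\rho(G_n)\leq e^{na}\big)\\
&\leq\limsup_{n\to\infty}\frac1n\log\PP\big(\rho(G_n)\leq e^{na}\big)
\leq-\frac{p}{p+d-1}J(a).
\end{align*}
In particular, \eqref{I-lower} holds for all $a>a_-$ under \ref{A-poly} alone.
\item For every $d\geq2$ and $\beta>p/(p+d-1)$, there are a law $\mu$ on allowable matrices,
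satisfying \ref{A-pos} and $\EE[(\log^+\|g_1\|)^p]<\infty$, and a level $a>a_-$ such that
\[
\liminf_{n\to\infty}\frac1n\log\PP\big(\rho(G_n)\leq e^{na}\big)>-\beta J(a).
\]
\end{enumerate}
\end{theorem}

Taking $\beta=1$ in part (2), we see that no moment of fixed order implies \eqref{I-lower}.

\subsection{Second order bounds}

The next result needs no allowability, positivity or non-arithmeticity.

\begin{theorem}\label{T-second}
For each $d\geq2$ there is $c=c(d)\in(0,1)$ with the following property.
Assume \ref{A-bdd}, and let $\mathcal K\subset(a_-,\infty)$ be compact.
Then there is $C>0$ such that \eqref{I-second} holds for all large $n$, uniformly in
$a\in\mathcal K$.
\end{theorem}

Our last theorem shows that one cannot do better in general than a power of $n$ in the
exponent.

\begin{theorem}\label{T-example}
Let $h\geq2$ and $d=3h+2$. There are a finitely supported law $\mu$ on allowable matrices,
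satisfying \ref{A-pos}, and a non-empty open interval $\mathcal U\subset(a_-,\infty)$ on which
$J$ is analytic and strictly convex, with the following property. For each $a\in\mathcal U$
there are $c,C>0$ such that, for all large $n$,
\begin{align}
c\,n^{1-\frac1{h+1}}&\leq-\log\PP\big(\|G_n\|\leq e^{na}\big)-nJ(a)
\leq Cn^{1-\frac1{h+1}}\log n,\label{E-norm}\\
c\,n^{1-\frac1{h}}&\leq-\log\PP\big(\rho(G_n)\leq e^{na}\big)-nJ(a)
\leq Cn^{1-\frac1{h}}\log n.\label{E-rho}
\end{align}
\end{theorem}

Thus the lower deviation estimates of Bahadur--Rao type in \cite{XGL22} do not extend from
\eqref{FK} to allowability and positivity, even up to polynomial factors. Moreover, the ratio
of the two probabilities in \eqref{I-second} can exceed $\exp(n^{\alpha})$ for any given
$\alpha<1$, if $d$ is large. Theorem \ref{T-example} forces $c(d)\leq3/(d+1)$ when $d=3h+2$.
The value of $c(d)$ given by our proof is far smaller, and we do not know the best one.

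\section{Proofs of large deviation principles}

This section contains the proofs of Theorems \ref{T-LDP}, \ref{T-TN} and \ref{T-moment}.

\subsection{A finite form of the Collatz--Wielandt formula}

For $v\in\RR^d$ and $Z\subset\{1,\dots,d\}$, let $v_Z$ be obtained from $v$ by setting the
coordinates outside $Z$ to zero. The diagonal scaling used below is classical in max-plus
algebra \cite{BCOQ92}. What matters for us is the number of vectors needed.

\begin{lemma}\label{L-CW}
Let $d\geq1$ and $T\geq0$. There is a set $\mathcal V_T$ of at most $d(dT+2)^{d-1}$ strictly
positive vectors with the following property. If $g\in\MM$ and $t>0$ satisfy $\rho(g)\leq t$
and $\|g\|\leq te^T$, then for some $v\in\mathcal V_T$,
\begin{equation}\label{CW-up}
gv\leq ed\,t\,v.
\end{equation}
If moreover $\rho(g)=t$, then there is a non-empty set $Z$ such that, for the same $v$,
\begin{equation}\label{CW-low}
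gv_Z\geq(ed)^{-d-1}\,t\,v_Z.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal V_T$ consist of the vectors $(e^{k_1},\dots,e^{k_d})$, where the $k_i$ are
integers in $[0,\lceil(d-1)T\rceil]$ and $\min_ik_i=0$. Its cardinality is at most
$d(dT+2)^{d-1}$. Define
\[
w_i=\sup\Big\{\prod_{l=1}^k\frac{g^{i_{l-1},i_l}}{t}:\ k\geq0,\ i_0=i,\
1\leq i_1,\dots,i_k\leq d\Big\},
\]
the empty product being $1$. Since $(g^k)^{j,j}\leq\rho(g)^k\leq t^k$, the product along a
closed path is at most $1$. So the supremum is attained on a path with distinct indices, and
$1\leq w_i\leq e^{(d-1)T}$. The definition also gives $g^{i,j}w_j\leq tw_i$.
Put $v_i=\exp\lceil\log(w_i/\min_jw_j)\rceil$. Then $v\in\mathcal V_T$ and
$g^{i,j}v_j\leq etv_i$ for all $i,j$. Summing over $j$ gives \eqref{CW-up}.

Suppose now that $\rho(g)=t$. The matrix $B$ with entries $B^{i,j}=g^{i,j}v_j/(tv_i)\in[0,e]$
has spectral radius $1$. Let $\delta=(ed)^{-d-1}$, and let $B_0$ be obtained from $B$ by
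replacing the entries smaller than $\delta$ by zero. Both matrices have norm at most $ed$, so
\[
\|B^d-B_0^d\|\leq d\,(ed)^{d-1}\|B-B_0\|\leq d^2(ed)^{d-1}\delta<1.
\]
As $\|B^d\|\geq1$, it follows that $B_0^d\neq0$. Hence the directed graph of $B_0$ contains a
cycle. Let $Z$ be its set of vertices. For each $i\in Z$ there is $j\in Z$ with
$g^{i,j}v_j\geq\delta tv_i$, which gives \eqref{CW-low}.
\end{proof}

\subsection{Proof of Theorems \ref{T-LDP} and \ref{T-TN}}

Both theorems follow from a joint statement. Fix a decomposition $d=d_1+\dots+d_r$. For a block
diagonal matrix $g=\diag(g^{(1)},\dots,g^{(r)})\in\MM$ with blocks of these sizes, set
\[
L(g)=\big(\log\|g^{(k)}\|\big)_{1\leq k\leq r},\qquad
R(g)=\big(\log\rho(g^{(k)})\big)_{1\leq k\leq r}.
\]

\begin{theorem}\label{T-joint}
Let $\mu$ be carried by such block diagonal matrices. Assume \ref{A-poly}, and that for some
$m\geq1$, with positive probability, all the blocks $G_m^{(k)}$ are strictly positive.
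Then $L(G_n)/n$ and $R(G_n)/n$ satisfy the weak LDP in $\RR^r$ with the same convex rate
function $I$. Under \ref{A-exp} they satisfy the LDP, and $I$ is good.
\end{theorem}

\begin{proof}
For $a\in\RR^r$ define
\[
I(a)=\sup_{\ee>0}\Big\{-\limsup_{n\to\infty}\frac1n
\log\PP\big(|L(G_n)/n-a|_\infty<\ee\big)\Big\}.
\]
This function is non-negative and lower semicontinuous. Covering a compact set by finitely many
small balls shows that $L(G_n)/n$ satisfies the upper bound on compact sets.

\smallskip
\textit{Step 1. Lower bounds and convexity.}
Say that a block diagonal matrix is $C$-\emph{balanced} if all the entries of its diagonal
blocks lie in $[C^{-1},C]$. For each $q\geq1$, all the blocks of $G_{qm}$ are strictly positive
with positive probability. So for each $j\geq0$, all the blocks of $G_j$ are non-zero with
positive probability. A non-zero block, multiplied on both sides by strictly positive ones,
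becomes strictly positive. Hence for each $j\geq2m$ there is $C_j$ such that
\[
p_j:=\PP(G_j\text{ is }C_j\text{-balanced})>0.
\]

Let $G=P_qH_q\cdots P_1H_1P_0$, where $P_l$ is $C_{(l)}$-balanced and the $H_l$ are block
diagonal with non-zero blocks. Every entry of $G^{(k)}$ is within a factor $\prod_lC_{(l)}$ of
$\prod_l\Sigma(H_l^{(k)})$. The norm and the spectral radius of a block both lie between its
smallest entry and $d$ times its largest entry. Therefore
\begin{equation}\label{sandwich}
\Big|X(G)-\sum_{l=1}^qL(H_l)\Big|_\infty\leq\sum_{l=0}^q\log(dC_{(l)})
\qquad\text{for }X=L\text{ and }X=R.
\end{equation}

Take $a^1,a^2\in\RR^r$ with $I(a^1),I(a^2)<\infty$, put $a=(a^1+a^2)/2$, and let $\ee>0$.
There are arbitrarily large $n_1,n_2$ such that
\begin{equation}\label{typei}
\PP\big(|L(G_{n_i})/n_i-a^i|_\infty<\ee\big)\geq e^{-n_i(I(a^i)+\ee)},\qquad i=1,2.
\end{equation}
For large $n$, put $q_i=\lfloor(n-2m)/(2n_i+4m)\rfloor$. Divide $\{1,\dots,n\}$ into $q_1$
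intervals of length $2m+n_1$, then $q_2$ intervals of length $2m+n_2$, and a last interval of
some length $j\in[2m,n_1+n_2+6m]$. In each of the $q_i$ intervals of the $i$th kind, require
that the first $2m$ factors have a $C_{2m}$-balanced product, and that the other $n_i$ factors
realize the event in \eqref{typei}. Require the product over the last interval to be
$C_j$-balanced. All this happens with probability at least
\[
p_j\,p_{2m}^{\,q_1+q_2}\exp\Big\{-\frac n2\big(I(a^1)+I(a^2)+2\ee\big)\Big\}.
\]
On this event, \eqref{sandwich} shows that $L(G_n)/n$ and $R(G_n)/n$ are within
$\ee+C(n_1^{-1}+n_2^{-1})+o(1)$ of $a$ as $n\to\infty$, where $C$ does not depend on $n_1,n_2$.
Let $n\to\infty$, then $n_1,n_2\to\infty$, and then $\ee\to0$. For every $\delta>0$ and
$X\in\{L,R\}$ we obtain
\[
\liminf_{n\to\infty}\frac1n\log\PP\big(|X(G_n)/n-a|_\infty<\delta\big)
\geq-\frac{I(a^1)+I(a^2)}2 .
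\]
With $a^1=a^2$, this is the lower bound on open sets for both sequences. In general it shows
that $I$ is midpoint convex. Being lower semicontinuous, $I$ is convex.

\smallskip
\textit{Step 2. The upper bound for $R(G_n)$.}
Fix $a\in\RR^r$ and $\ee,\tau>0$, and put $T=e^{\tau n}$. By \ref{A-poly}, for every $p>0$,
\begin{equation}\label{bignorm}
\PP\big(\|G_n\|>e^{T/2}\big)\leq n\,\PP\Big(\log^+\|g_1\|>\frac{T}{2n}\Big)
\leq C(p)\,n^{p+1}e^{-p\tau n}.
\end{equation}
For large $n$, on the event $\{|R(G_n)/n-a|_\infty\leq\ee,\ \|G_n\|\leq e^{T/2}\}$, Lemma
\ref{L-CW} applies to each block $G_n^{(k)}$ with $t=\rho(G_n^{(k)})$. So this event is covered
by at most $CT^d$ events of the form
\[
F=\Big\{G_n^{(k)}v^k\leq e^{n(a_k+2\ee)}v^k\ \text{ and }\
G_n^{(k)}u^k\geq e^{n(a_k-2\ee)}u^k\ \text{ for all }k\Big\},
\]
where the vectors $v^k>0$ and $u^k\geq0$, $u^k\ne0$, are deterministic.

Fix $n$ and one such event $F$. If $q$ consecutive products of $n$ factors all satisfy the
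inequalities defining $F$, then
\[
G_{qn}^{(k)}v^k\leq e^{qn(a_k+2\ee)}v^k,\qquad G_{qn}^{(k)}u^k\geq e^{qn(a_k-2\ee)}u^k .
\]
Hence $e^{qn(a_k-2\ee)}\leq\|G_{qn}^{(k)}\|\leq C(v^k)e^{qn(a_k+2\ee)}$, with $C(v^k)$
independent of $q$. By independence, for all large $q$,
\[
\PP(F)^q\leq\PP\big(|L(G_{qn})/(qn)-a|_\infty\leq3\ee\big).
\]
Let $q\to\infty$, with $n$ still fixed. The upper bound for $L$ on compact sets yields
\[
\frac1n\log\PP(F)\leq-\inf_{|b-a|_\infty\leq3\ee}I(b).
\]
Now sum over the events $F$ and use \eqref{bignorm}. Letting $n\to\infty$, then $p\to\infty$,
and then $\tau\to0$, we get
\[
\limsup_{n\to\infty}\frac1n\log\PP\big(|R(G_n)/n-a|_\infty\leq\ee\big)
\leq-\inf_{|b-a|_\infty\leq3\ee}I(b).
\]
The right-hand side tends to $-I(a)$ as $\ee\to0$. A finite covering gives the upper bound on
compact sets.

\smallskip
\textit{Step 3. Exponential tightness.}
The function $\iota$ is supermultiplicative on non-negative matrices, and
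$\iota(g^{(k)})\geq\iota(g)$. Also $\rho\geq\iota$, because the spectral radius of a
non-negative matrix is an eigenvalue with a non-negative eigenvector. So all coordinates of
$L(G_n)$ and $R(G_n)$ are bounded in absolute value by $\sum_{l=1}^n\log N(g_l)$.
Under \ref{A-exp}, Markov's inequality shows that both sequences are exponentially tight.
The weak LDP is then a full LDP with a good rate function \cite[Lemma 1.2.18]{DZ98}.
\end{proof}

Theorem \ref{T-LDP} is the case $r=1$ of Theorem \ref{T-joint}.

\begin{proof}[Proof of Theorem \ref{T-TN}]
The map $g\mapsto\widehat g=\diag(\wedge^1g,\dots,\wedge^dg)$ is multiplicative. In the standard
bases the entries of $\wedge^kg$ are the minors of order $k$, so $\widehat g_1$ is non-negative.
The product of all minors is a polynomial which does not vanish identically on
$\mathrm{SL}_d(\RR)$. By Zariski density, some product of elements of $\supp\mu$ has all its
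minors non-zero, hence positive. This is an open condition, so the positivity hypothesis of
Theorem \ref{T-joint} holds for the law of $\widehat g_1$. The moment hypotheses follow from
\[
\log^+\|\widehat g\|\leq d\log^+\|g\|,\qquad N(\widehat g)\leq\max\{\|g\|,\|g^{-1}\|\}^d.
\]
Finally, $L(\widehat g)$ and $R(\widehat g)$ are the vectors of partial sums of
$\boldsymbol\kappa(g)$ and $\boldsymbol\lambda(g)$. Taking partial sums is a linear bijection of
$\RR^d$, so the result follows from Theorem \ref{T-joint}.
\end{proof}

\subsection{Proof of Theorem \ref{T-moment}}

We first record a standard consequence of submultiplicativity.

\begin{lemma}\label{L-J}
Let $\mu$ be any law on $\MM$. On $(a_-,\infty)$ the function $J$ is finite, non-increasing and
convex, hence locally Lipschitz. For $a>a_-$,
\[
\lim_{n\to\infty}\frac1n\log\PP\big(\|G_n\|\leq e^{na}\big)=-J(a).
\]
\end{lemma}

\begin{proof}
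Write $P_n(a)=\PP(\|G_n\|\leq e^{na})$. Finiteness and monotonicity are clear. The inequality
$P_{2mn}(\frac{a+b}2)\geq P_m(a)^nP_n(b)^m$ shows that $J$ is midpoint convex. Being monotone,
it is convex. Let $a_-<b<a$ and $m\geq1$, and choose $C\geq1$ with $\PP(\|g_1\|\leq C)\geq1/2$.
Cutting $G_n$ into blocks of length $m$ and a remainder, we get
$P_n(a)\geq2^{-m}P_m(b)^{\lfloor n/m\rfloor}$ for large $n$. Hence
$\liminf\frac1n\log P_n(a)\geq-J(b)$, and we let $b\uparrow a$. The reverse inequality is
contained in \eqref{defJ}.
\end{proof}

The following Chernoff type inequality holds without any hypothesis on $\mu$.

\begin{proposition}\label{P-Chernoff}
For every law $\mu$ on $\MM$, and all $n\geq1$, $a\in\RR$ and $T\geq0$,
\begin{multline*}
\PP\big(\rho(G_n)\leq e^{na},\ \|G_n\|\leq e^{na+T}\big)\\
\leq d(dT+2)^{d-1}\exp\Big\{-nJ\Big(a+\frac{2+\log d}{n}\Big)\Big\}.
\end{multline*}
\end{proposition}

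\begin{proof}
Put $b=a+(2+\log d)/n$. By Lemma \ref{L-CW}, the event is covered by the events
$F_v=\{G_nv\leq e^{nb-1}v\}$, $v\in\mathcal V_T$. If $q$ consecutive products of $n$ factors
satisfy the inequality defining $F_v$, then $\|G_{qn}\|\leq C(v)e^{q(nb-1)}\leq e^{qnb}$ for
large $q$. Thus $\PP(F_v)^q\leq e^{-qnJ(b)}$ by \eqref{defJ}. Take $q$th roots and sum over $v$.
\end{proof}

If $a<a_-$, the right-hand side vanishes for all $T$ once $n$ is large, and then
$\PP(\rho(G_n)\leq e^{na})=0$.

\begin{proof}[Proof of Theorem \ref{T-moment}]
(1) The lower bound follows from $\rho(G_n)\leq\|G_n\|$ and Lemma \ref{L-J}.
For the upper bound we may assume $J(a)>0$. Put $\tau=J(a)/(p+d-1)$ and $T=e^{\tau n}$.
We use Proposition \ref{P-Chernoff}, the local Lipschitz property of $J$, and \eqref{bignorm}
for the given $p$. For large $n$ they give
\[
\PP\big(\rho(G_n)\leq e^{na}\big)\leq Ce^{(d-1)\tau n-nJ(a)}+Cn^{p+1}e^{-p\tau n}
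\leq Cn^{p+1}e^{-p\tau n},
\]
as required.

(2) Choose $b>p$ and $0<s<b+d-1$ such that $b<\beta s$. With probability $1/2$, let $g_1$ be the
identity. Otherwise, let
\[
g_1^{i,j}=\exp(-k-y_i+y_j),\qquad1\leq i,j\leq d.
\]
Here the integer $k\geq1$ is drawn with probability proportional to $e^{-bk}$, and given $k$,
the vector $y$ is uniform in $[0,e^k]^{d-1}\times\{0\}$. This law is carried by allowable
matrices and satisfies \ref{A-pos}. It has the required moment, since
$\log^+\|g_1\|\leq e^k+\log d$ and $b>p$.

A matrix of the second kind has rank one and spectral radius $de^{-k}$. Let $a<0$. Consider the
event that $g_1$ is of the second kind with $k=\lceil n|a|+\log d\rceil$, and that
$g_2,\dots,g_n$ are the identity. It shows that
\begin{equation}\label{ex-rho}
\liminf_{n\to\infty}\frac1n\log\PP\big(\rho(G_n)\leq e^{na}\big)\geq-b|a|-\log2 .
\end{equation}
In particular $a_-=-\infty$.

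Next, let $(k_l,y^l)$, $1\leq l\leq m$, be the parameters of the successive factors of the
second kind in $G_n$. Put $y^0=y^{m+1}=0$ and $z^l=y^l-y^{l-1}$. Multiplying the rank one
matrices gives
\[
\log\|G_n\|\geq-\sum_{l=1}^mk_l+\sum_{l=1}^{m+1}\max_jz^l_j .
\]
The vectors $z^l$ sum to zero, so we may subtract from each maximum the mean of the coordinates
of $z^l$. Since $z^l_d=0$, this difference is at least $|z^l|_\infty/d$. Therefore
\[
\|G_n\|^{-s}\leq\prod_{l=1}^m\exp\Big(sk_l-\frac sd|y^l-y^{l-1}|_\infty\Big).
\]
Given $m$ and the earlier parameters, the expectation of each factor is at most
\[
C\sum_{k\geq1}e^{(s-b-d+1)k}\int_{\RR^{d-1}}e^{-s|z|_\infty/d}\,dz<\infty .
\]
So $\EE\|G_n\|^{-s}\leq C^n$, and Markov's inequality gives $J(a)\geq s|a|-\log C$.
Since $b<\beta s$, we have $b|a|+\log2<\beta J(a)$ when $|a|$ is large. With \eqref{ex-rho}, this
proves (2).
\end{proof}

\section{Proofs of second order bounds}

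This section contains the proofs of Theorems \ref{T-second} and \ref{T-example}.

\subsection{Rescaling of max-plus products}

We work with $D\times D$ matrices over $\RR\cup\{-\infty\}$, with the product
$(A\otimes B)_{ij}=\max_k(A_{ik}+B_{kj})$. The \emph{pattern} of $A$ is the Boolean matrix
marking its finite entries. The pattern of a product is the Boolean product of the patterns.
If $A$ and $B$ have the same pattern, let $\dist(A,B)$ be the maximum of $|A_{ij}-B_{ij}|$ over
the finite entries (zero if there are none). Otherwise put $\dist(A,B)=\infty$.
An entry of a product is a maximum over paths of indices, so
\begin{equation}\label{Lip}
\dist(A_1\otimes\dots\otimes A_m,\,B_1\otimes\dots\otimes B_m)\leq\sum_l\dist(A_l,B_l).
\end{equation}

Let $\mathcal A$ be a finite set of such matrices, called \emph{letters}, whose finite entries
lie in $[-1,1]$. We assume that in every letter the entry $(D,D)$ equals $1$, and the other
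entries of the last row and column equal $-\infty$. For a non-empty word $u$ over $\mathcal A$,
let $|u|$ be its length and $A(u)$ the product of its letters. The finite entries of $A(u)$ lie
in $[-|u|,|u|]$, and $A(u)_{DD}=|u|$. By the pattern of $u$ we mean that of $A(u)$.

Letters have \emph{height} $0$. A word has height at most $h+1$ if it is a concatenation of at
most two words of height at most $h$, or of any number of words of height at most $h$ which all
have the same idempotent pattern. Simon's theorem \cite{Sim90} says that, for a morphism from
words to a finite semigroup $S$, the height defined in this way is at most $9|S|$ for every
word. So in our case every word has height at most
\[
H=9\cdot2^{D^2}.
\]

\begin{proposition}\label{P-scale}
There is $C$, depending only on $D$, such that for every non-empty word $u$, every
$\theta\in(0,1]$ and every integer $M\geq1$, some non-empty word $u'$ satisfies
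\[
\dist\big(A(u'),\theta A(u)\big)\leq C\Big(\frac{\theta|u|}M+M^{2H}\Big).
\]
\end{proposition}

We need two facts about an idempotent pattern $\pi$. As a relation, $\pi$ is transitive. So the
condition $\pi_{ij}=\pi_{ji}=1$ defines an equivalence relation on $\{i:\pi_{ii}=1\}$. Let
$\mathcal C$ be the set of its classes. For matrices $A,B$ with pattern $\pi$, let
$\dist^\circ(A,B)$ be the maximum of $|A_{ij}-B_{ij}|$ over pairs $i,j$ in a common class. For a
word $y$ with pattern $\pi$, define $\ell(y)\in\RR^{\mathcal C}$ by
$\ell_\gamma(y)=\max_{i,j\in\gamma}A(y)_{ij}$. Note that $\{D\}$ is a class, and that the
corresponding coordinate of $\ell(y)$ is $|y|$.

\begin{lemma}\label{L-idem}
Let $\pi$ be an idempotent pattern.
\begin{enumerate}
\item If all the matrices $A_l,B_l$ have pattern $\pi$, then the left-hand side of \eqref{Lip}
is at most $\sum_l\dist^\circ(A_l,B_l)+D\max_l\dist(A_l,B_l)$.
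\item If $m\geq0$ and the words $z_0,y_1,z_1,\dots,y_m,z_m$ have pattern $\pi$, then for
$i,j\in\gamma\in\mathcal C$,
\[
\Big|A(z_0y_1z_1\cdots y_mz_m)_{ij}-\sum_{l=1}^m\ell_\gamma(y_l)\Big|\leq\sum_{l=0}^m|z_l|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a path of indices allowed by $\pi$. If a step arrives at an index visited before, then
by transitivity both ends of that step lie in the same class. So fewer than $D$ steps fail to
lie inside a class. Comparing the two weights of each path gives (1).

By transitivity again, a path between two indices of $\gamma$ stays in $\gamma$. So in (2) we
may restrict all matrices to $\gamma\times\gamma$, where their entries are finite. Replace all
entries of each $A(z_l)$ by $0$. By \eqref{Lip}, this changes the product by at most
$\sum_l|z_l|$. Every entry of the new product equals $\sum_l\ell_\gamma(y_l)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P-scale}]
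We show by induction on $h$ that, for words of height at most $h$, the bound holds with $M^{2h}$
in place of $M^{2H}$. All constants depend only on $D$ and $h$. Note that
$\theta(A\otimes B)=(\theta A)\otimes(\theta B)$. For a letter, take $u'=u$. For a concatenation
of two words, use the induction hypothesis and \eqref{Lip}.

It remains to treat $u=u_1\cdots u_k$, where the \emph{children} $u_l$ have height at most $h$
and the same idempotent pattern $\pi$. All the non-empty words formed below have pattern $\pi$.

\smallskip
\textit{Step 1. Cutting the word.}
Form consecutive groups of $2M$ children, leaving fewer than $2M$ at the end. In each group,
choose a shortest child among the last $M$, and call it a \emph{marker}. This gives
\begin{equation}\label{markers}
u=y_0z_1y_1\cdots z_qy_q,\qquad\sum_{j=1}^q|z_j|\leq\frac{|u|}M,
\end{equation}
where the $z_j$ are the markers and $q\geq0$. Each $y_j$ consists of at most $3M$ children, and
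$|y_j|\geq M$ for $j<q$. If $y_q$ is empty, it is left empty in what follows.
For $\beta\in(0,1]$, apply the induction hypothesis to the children of $y_j$. By \eqref{Lip} we
obtain a word $y_j[\beta]$ with
\begin{equation}\label{stretch}
\dist\big(A(y_j[\beta]),\beta A(y_j)\big)\leq C\Big(\frac{\beta|y_j|}M+M^{2h+1}\Big).
\end{equation}

Say that $y_j$ is \emph{retained} if $j\in\{0,q\}$, or if $z_jy_j$ covers one of the positions
$\lceil l|u|/M\rceil$, $1\leq l\leq M$, of $u$. At most $M+2$ words are retained. Between two
consecutive retained words lies a \emph{gap} $x=z_iy_i\cdots y_{i'-1}z_{i'}$, with $i\leq i'$.
There are at most $M+1$ gaps. Apart from its last marker, a gap covers none of the chosen
positions. So by \eqref{markers},
\begin{equation}\label{gap}
|x|\leq2|u|/M .
\end{equation}

\smallskip
\textit{Step 2. Shortening a gap.}
Fix a gap $x$ as above. By Carath\'eodory's theorem for cones in $\RR^{\mathcal C}$, there are a
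set $B\subset\{i,\dots,i'-1\}$ of at most $D$ indices and numbers $\alpha_j>0$ such that
\begin{equation}\label{Cara}
\theta\sum_{j=i}^{i'-1}\ell(y_j)=\sum_{j\in B}\alpha_j\ell(y_j).
\end{equation}
The coordinate $\{D\}$ of this identity gives $\sum_{j\in B}\alpha_j|y_j|\leq\theta|x|$, and
hence $\sum_{j\in B}\alpha_j\leq\theta|x|/M$.

For each $j\in B$, take $\lfloor\alpha_j\rfloor$ copies of $y_j$. If $\alpha_j$ is not an
integer, take also one copy of $y_j[\alpha_j-\lfloor\alpha_j\rfloor]$. List all these words as
$w_1,\dots,w_m$, so that $m\leq D+\theta|x|/M$. By \eqref{stretch} and \eqref{Cara},
\[
\Big|\sum_{l=1}^m\ell(w_l)-\theta\sum_{j=i}^{i'-1}\ell(y_j)\Big|_\infty
\leq C\Big(\frac{\theta|x|}M+M^{2h+1}\Big).
\]
Let $z$ be a shortest word with pattern $\pi$. Its non-empty prefixes have distinct patterns,
so $|z|\leq2^{D^2}$. Put $x'=zw_1zw_2\cdots zw_mz$. Lemma \ref{L-idem}(2), applied to both $x$
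and $x'$, gives
\[
\dist^\circ\big(A(x'),\theta A(x)\big)\leq\delta_x
:=C\Big(\frac{\theta|x|}M+M^{2h+1}\Big)+\theta\sum_{j=i}^{i'}|z_j|.
\]
In particular $|x'|\leq\theta|x|+\delta_x$. For the entries outside the classes we use only the
trivial bound, which by \eqref{gap} reads
\[
\dist\big(A(x'),\theta A(x)\big)\leq|x'|+\theta|x|\leq\frac{4\theta|u|}M+\delta_x .
\]

\smallskip
\textit{Step 3. Reassembling.}
Obtain $u'$ from $u$ by replacing each retained $y_j$ by $y_j[\theta]$ and each gap $x$ by $x'$.
By \eqref{markers}, the sum of all the $\delta_x$ is at most $C(\theta|u|/M+M^{2h+2})$. The same
bound holds for the sum of the errors \eqref{stretch} over the retained words.
Lemma \ref{L-idem}(1) now gives
\[
\dist\big(A(u'),\theta A(u)\big)\leq C\Big(\frac{\theta|u|}M+M^{2h+2}\Big),
\]
which completes the induction.
\end{proof}

\subsection{Proof of Theorem \ref{T-second}}

Under \ref{A-bdd} we have $\|G_n\|\leq(dK)^n$. So the last inequality in \eqref{I-second}
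follows from Proposition \ref{P-Chernoff} with $T=Cn$, since $J$ is locally Lipschitz.
The middle inequality is trivial. We prove the first one. Take $D=d+2$ and set
\[
c=\frac1{4H+4},\qquad M=\lfloor n^{c}\rfloor,\qquad m=M^2,\qquad\Delta=\frac nM .
\]
Then $M^{4H+3}\leq\Delta\leq2n^{1-c}$. Throughout, $n$ is large, and $a$ ranges over a compact
interval in $(a_-,\infty)$ whose interior contains $\mathcal K$. The constants depend only on
this interval and on $\mu$.

\smallskip
\textit{Step 1. Passing to max-plus matrices.}
The \emph{label} of $G_m$ is the matrix $B=(\lceil\log G_m^{i,j}\rceil)_{i,j}$. We consider only
labels of positive probability, and write $e^{-\omega(B)}$ for the probability of the label $B$.
We call $\omega(B)$ its \emph{cost}. The finite entries of a label lie in $[-Cm,Cm]$, so there
are at most $(Cm)^{d^2}$ labels. The positions of the zeros of $G_m$ are determined by those of
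its factors. Hence every pattern of a label has probability at least $C^{-m}$, and so it is the
pattern of some label of cost at most $Cm$.

By Lemma \ref{L-J}, there is a multiple $N=qm\geq n$ of $m$ such that
\[
\PP\big(\|G_N\|\leq e^{Na}\big)\geq e^{-N(J(a)+1/M)}.
\]
Cut $G_N$ into $q$ blocks of $m$ factors, and read their labels from left to right. There are at
most $(Cm)^{d^2q}\leq e^{CN/M}$ possible sequences of labels. Choose a sequence $B_1,\dots,B_q$
that carries the largest part of the above event. Rounding adds at most $1$ per block to the
weight of a path. Therefore
\begin{equation}\label{long}
\sum_{l=1}^q\omega(B_l)\leq N\Big(J(a)+\frac CM\Big),\qquad
\max_{i,j}(B_1\otimes\dots\otimes B_q)_{ij}\leq N\Big(a+\frac CM\Big).
\end{equation}
At most $CN/(Mm)$ of the $B_l$ have cost greater than $Mm$. Replace each of these by a label
with the same pattern and cost at most $Cm$. The total cost does not increase, and by
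\eqref{Lip} the product changes by at most $CN/M$. So we may assume that \eqref{long} holds and
that all the costs are at most $Mm=M^3$.

\smallskip
\textit{Step 2. Rescaling.}
With each $B_l$ associate the letter with diagonal blocks $M^{-3}B_l$, $M^{-3}\omega(B_l)$ and
$1$, and with $-\infty$ elsewhere. Its finite entries lie in $[-1,1]$. Let $u$ be the word formed
by these $q$ letters, and let $n'\in(0,n]$. Apply Proposition \ref{P-scale} with $\theta=n'/N$
and with $M^2$ in place of $M$. Since $\theta|u|\leq n/m$, the error multiplied by $M^3$ is at
most $C(n/M+M^{4H+3})\leq C_1\Delta$, where $C_1$ depends only on $d$.

Choose $n'=n-C_1\Delta$. Reading off the three diagonal blocks and using \eqref{long}, we obtain
labels $B'_1,\dots,B'_{k}$ such that $n-2C_1\Delta\leq km\leq n$ and
\[
\sum_{l=1}^{k}\omega(B'_l)\leq nJ(a)+C\Delta,\qquad
\max_{i,j}(B'_1\otimes\dots\otimes B'_{k})_{ij}\leq na+C\Delta .
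\]
With probability at least $e^{-nJ(a)-C\Delta}$, the blocks of $G_{km}$ have exactly these labels.
In that case
\[
\|G_n\|\leq(dK)^{n-km}\,d^{k}\,e^{na+C\Delta}.
\]
Since $k\leq n/m\leq\Delta$, there is a constant $C_2$ such that
\[
\PP\big(\|G_n\|\leq e^{na+C_2\Delta}\big)\geq e^{-nJ(a)-C_2\Delta}.
\]
For $a\in\mathcal K$, apply this with $a-C_2\Delta/n$ in place of $a$. As $J$ is locally
Lipschitz, the first inequality in \eqref{I-second} follows. \qed

\subsection{Proof of Theorem \ref{T-example}}

We define matrices $Y_0,\dots,Y_{h+1}$ of size $d=3h+2$. All entries of $Y_{h+1}$ equal $1$.
The matrices $Y_0,\dots,Y_h$ are block diagonal, with blocks numbered $0,\dots,h$. Block $0$ has
size $2$ and the others have size $3$. Let
\[
U_0=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad
U=\begin{pmatrix}1&1&1\\0&2&1\\0&0&1\end{pmatrix},\qquad
V=\begin{pmatrix}1&1&1\\0&0&1\\0&0&1\end{pmatrix}.
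\]
Block $0$ of $Y_0$ is $U_0$. For $i\geq1$, block $i$ of $Y_j$ is $U$ if $j<i$, and $V$ if $j=i$.
For every $i\geq0$ and $j>i$, all entries of block $i$ of $Y_j$ equal $1$.

Let $\mu$ be the uniform law on the $2(h+2)$ matrices $e^{\pm1}Y_j$. They are allowable, and
\ref{A-pos} holds. For a word $w=w_1\cdots w_n$ over $\{0,\dots,h+1\}$, put
$Y(w)=Y_{w_1}\cdots Y_{w_n}$. Then $G_n$ has the law of $e^{S_n}Y(w)$, where $w$ is uniform and
$S_n$ is an independent simple symmetric random walk. Let $Y^{[i]}(w)$ be the product of the
$i$th diagonal blocks of $Y_{w_1},\dots,Y_{w_n}$. Entrywise,
$Y(w)\geq\diag(Y^{[0]}(w),\dots,Y^{[h]}(w))$, with equality if $w$ avoids the letter $h+1$.

\smallskip
\textit{Step 1. Size of the blocks.}
For $i\geq1$, deleting the letters $\geq i$ cuts $w$ into possibly empty pieces, which we call
\emph{$i$-runs}. Let $F_0(w)$ be the number of $1$-runs. For $1\leq i\leq h$, let $F_i(w)$ be the
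sum, over the $(i+1)$-runs $x$, of the length of the longest $i$-run in $x$.

In block $i$, the $(i+1)$-runs are separated by matrices with all entries equal to $1$. Hence
$\Sigma(Y^{[i]}(w))$ is the product of $\Sigma(Y^{[i]}(x))$ over these runs. For $i=0$ this
product is
\[
\Pi(w):=\prod_{1\text{-runs }x}(|x|+2).
\]
For $i\geq1$, the number $\Sigma(Y^{[i]}(x))$ is a sum over at most $(n+3)^2$ non-decreasing
paths in $\{1,2,3\}$. The largest weight of such a path is $2^r$, where $r$ is the length of the
longest $i$-run in $x$. Consequently,
\begin{equation}\label{blocks}
2^{F_i(w)}\leq\Sigma\big(Y^{[i]}(w)\big)\leq(n+3)^{2F_0(w)}\,2^{F_i(w)},\qquad0\leq i\leq h.
\end{equation}

\smallskip
\textit{Step 2. Lower bounds valid for all words.}
Let $0\leq k\leq h$, and suppose that all $(k+1)$-runs of $w$ have length at most $Q$, where
$Q\geq1$. We claim that
\begin{equation}\label{AMGM}
2\big(F_0(w)+\dots+F_k(w)\big)\geq|w|\,Q^{-1/(k+1)}.
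\end{equation}
For a position $t$ with $w_t=0$, put $r_0(t)=1$, and for $i\geq1$ let $r_i(t)$ be the length of
the $i$-run containing $t$. Summing run by run gives $\sum_tr_i(t)/r_{i+1}(t)\leq F_i(w)$.
For each $t$, the product of the ratios $r_i(t)/r_{i+1}(t)$ over $0\leq i\leq k$ is at least
$1/Q$, so one of them is at least $Q^{-1/(k+1)}$. There are at least $|w|-F_0(w)$ such positions
$t$, and \eqref{AMGM} follows.

Let $|w|=n$. Taking $k=h$ and $Q=n$ in \eqref{AMGM}, and using \eqref{blocks}, we get
\begin{equation}\label{low-norm}
\|Y(w)\|\geq\tfrac13\exp\big(c\,n^{1-1/(h+1)}\big).
\end{equation}
If $w$ contains a letter $\geq h$, then the $h$-runs of its powers $w^q$ have length at most $n$.
Apply \eqref{AMGM} to $w^q$ with $k=h-1$ and $Q=n$, and let $q\to\infty$. By \eqref{blocks} and
Gelfand's formula,
\begin{equation}\label{low-rho}
\rho(Y(w))\geq\exp\big(c\,n^{1-1/h}\big).
\end{equation}
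If $w$ contains no such letter, then $Y^{[h]}(w)=U^n$ has spectral radius $2^n$, and
\eqref{low-rho} holds again. We also have
\begin{equation}\label{low-Pi}
\|Y(w)\|\geq\rho(Y(w))\geq\rho\big(Y^{[0]}(w)\big)\geq\frac{\Pi(w)}{n+2}.
\end{equation}
Indeed, the last inequality is an equality if $w=0^n$. Otherwise $Y^{[0]}(w)$ has rank one. Its
trace is obtained from $\Pi(w)$ by replacing the two factors belonging to the first and last
$1$-runs $x,x'$ by the single factor $|x|+|x'|+2$.

\smallskip
\textit{Step 3. Words that nearly attain these bounds.}
Let $n\geq2$ and $b=\lceil n^{1/(h+1)}\rceil$. Let $w_t$ be the largest $i\leq h$ such that $b^i$
divides $t$. For $1\leq i\leq h$, the $i$-runs have length less than $b^i$. For $0\leq i\leq h$,
there are at most $1+n/b^{i+1}$ runs of level $i+1$. So $F_i(w)\leq b^i+n/b$ for
$0\leq i\leq h$, and \eqref{blocks} gives
\begin{equation}\label{up-norm}
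\log\|Y(w)\|\leq Cn^{1-1/(h+1)}\log n .
\end{equation}
Now repeat the construction with $h-1$ in place of $h$, so that $b=\lceil n^{1/h}\rceil$, and
then change the last letter to $h$. The resulting word $w'$ satisfies $F_i(w')\leq2b^i+n/b$ for
$i\leq h-1$. The remaining block $Y^{[h]}(w')$ is triangular with diagonal $(1,0,1)$. Hence
\begin{equation}\label{up-rho}
\log\rho(Y(w'))\leq Cn^{1-1/h}\log n .
\end{equation}

\smallskip
\textit{Step 4. The probabilities.}
Let $X(w)=\|Y(w)\|$ and $\alpha=1-1/(h+1)$, or let $X(w)=\rho(Y(w))$ and $\alpha=1-1/h$.
Choose $s_0$ such that $z_s:=\sum_{l\geq0}(l+2)^{-s/2}\leq1/(h+2)$ for all $s\geq s_0$.
A word is determined by its non-zero letters and the lengths of its $1$-runs. So for $s\geq s_0$,
\[
\sum_{|w|=n}\Pi(w)^{-s/2}\leq\sum_{k\geq0}(h+1)^kz_s^{k+1}\leq1 .
\]
Bound $X(w)$ from below by the geometric mean of \eqref{low-Pi} and of \eqref{low-norm} or
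\eqref{low-rho}. For large $n$, this gives
\[
\EE\big[X(w)^{-s}\big]\leq(h+2)^{-n}e^{-cn^\alpha}.
\]

Let $\mathcal U=(-1,-\tanh s_0)$. Let $J_0(a)=\sup_t(ta-\log\cosh t)$ be the Cram\'er function
of $S_n$, and put $J_1=J_0+\log(h+2)$. For $a\in\mathcal U$, write $a=-\tanh s$ with $s>s_0$.
Then $e^{sa}\cosh s=e^{-J_0(a)}$, and Markov's inequality yields
\[
\PP\big(e^{S_n}X(w)\leq e^{na}\big)\leq(e^{sa}\cosh s)^n\,\EE\big[X(w)^{-s}\big]
\leq e^{-nJ_1(a)-cn^\alpha}.
\]
For the reverse bound, keep only the word from \eqref{up-norm} or \eqref{up-rho}. By Stirling's
formula and the smoothness of $J_0$ on $(-1,1)$,
\begin{align*}
\PP\big(e^{S_n}X(w)\leq e^{na}\big)
&\geq(h+2)^{-n}\,\PP\big(S_n\leq na-Cn^\alpha\log n\big)\\
&\geq e^{-nJ_1(a)-C'n^\alpha\log n}.
\end{align*}
The two bounds for the norm and Lemma \ref{L-J} show that $\mathcal U\subset(a_-,\infty)$ and
that $J=J_1$ on $\mathcal U$. This function is analytic and strictly convex, and we have proved
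\eqref{E-norm} and \eqref{E-rho}. \qed

\end{document}
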